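\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\diag}{\mathsf{diag}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{Two Adversarial Examples Give Away a Convolutional Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Daniely and Mehalel \cite{DM} showed that one gradient step gives a very small adversarial perturbation for a random convolutional neural network (CNN) of decreasing widths. We ask what such a perturbation reveals about the network. For local filters, large enough images, any depth, and any nonlinear analytic activation in their class, we prove that two generic inputs and their adversarial versions determine all the weights, up to the unavoidable symmetries. One example determines everything except one small matrix. For the $\arctan$ activation, the weights can be computed in polynomial time. Even a single example, corrupted by Gaussian noise of any constant relative size, determines all the filters with an error that vanishes as the image grows. In contrast, a fully connected network requires at least as many examples as it has first-layer neurons. Our main tool is a rigidity theorem for the relations satisfied by a backpropagated signal.
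\end{abstract}

\section{Introduction}
Suppose that the owner of an image classifier keeps its weights secret, but publishes a demonstration of its fragility: an image $f$, and next to it an almost identical image $f'$ that receives a different label. If $f'$ was made by a gradient step, then $f-f'$ is a multiple of the gradient of the network at $f$. This difference is tiny, and it looks like noise. What can a reader of the demonstration learn about the weights?

For a fully connected network, the answer is very little. For the CNNs studied in \cite{DM}, a count suggests otherwise. The number of filter weights does not grow with the image, and since the widths decrease, the final dense layer has fewer entries than the input. So on a large image, one perturbation has more coordinates than the network has parameters. On the other hand, the reader chooses no inputs, does not know the step size, and faces a new unknown vector of dense weights at every pixel. We show that the network can nevertheless be recovered, and that the exact number of examples needed is two.

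\subsection{Background and related work}
Adversarial examples \cite{Szegedy} are known to exist in random fully connected networks \cite{DS,BBC,MW} and in random CNNs \cite{Daniely,DM}. These works pass from the network to the perturbation. In the opposite direction, the experiments of \cite{Yao} infer attributes of a model, such as its kernel size, from its adversarial examples.

The closest theoretical work is that of Milli, Schmidt, Dragan and Hardt \cite{Milli}. They reconstruct a ReLU network with one hidden layer of width $h$ from $O(h\log h)$ adaptively chosen gradient and value queries, and they ask about deeper networks. With chosen value queries, there are provable algorithms for ReLU networks of depth three \cite{DG} and for input-convex polynomial networks \cite{Tang}. There are also cryptanalytic attacks on deep ReLU networks \cite{CJM}, including convolutional ones \cite{Liu}. For deep smooth networks of decreasing widths, the work \cite{FFKR} provably recovers certain products of the weight matrices, and completes the reconstruction heuristically. All of these methods choose their inputs, and the number of inputs grows with the network. The classical identifiability theorems for deep networks \cite{Fefferman,VB} assume that the entire function is known.

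We borrow three ideas, besides the familiar plan of removing one layer at a time. Recovering a linear filter from the relations satisfied by its output is the subspace method of blind identification \cite{MDCM,ALM}. The principle that finitely many generic experiments test an analytic identity is due to Sontag \cite{Sontag}; see also \cite{Amir}. Separating channels by diagonalizing a random matrix from a commuting family is the idea of Jennrich's algorithm \cite{Harshman}.

\subsection{Our contribution}
We prove that the \emph{directions} of the gradient at two generic inputs determine a CNN of any depth, and we describe all the networks that are consistent with one input. The same holds if the two adversarial examples are nearest points of the decision boundary. For $\arctan$, we give a polynomial time reconstruction algorithm. To our knowledge, these are the first guarantees for recovering a deep network from a number of gradients that is independent of its size. We also show that the leak survives noise: as the image grows, one noisy example reveals all the filters.

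The results have limitations. The architecture is assumed known, the filters are local, and the number of pixels must exceed a polynomial in the width and the filter size. As in \cite{DM}, the widths decrease and ReLU is not covered. The exact algorithm works with exact real numbers, and in the noisy setting we do not bound the dependence of the constants on the network.

\subsection{Paper organization}
Section~\ref{sec:prem} sets up the model, Section~\ref{sec:results} states the results, and Section~\ref{sec:sketch} outlines the argument. Section~\ref{sec:layer} treats one linear layer. Section~\ref{sec:rigid} proves the rigidity theorem. Section~\ref{sec:main} deduces exact recovery, and Section~\ref{sec:noise} deduces recovery from a noisy example.

\section{Preliminaries}\label{sec:prem}

\subsection{Architecture}
We use the architecture of \cite{DM} over the group $G=\Z_m^D$, written additively. Elements of $G$ are called sites. Fix a set of offsets $S\subset\{0,\ldots,k-1\}^D$ with $|S|\ge3$, and widths
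\[
d=d_0>d_1>\cdots>d_t\ge1 .
\]
Put $N_\ell=|G|d_\ell$. Layer $\ell\in[t]$ has a \emph{filter} $W_\ell=(W_{\ell,a})_{a\in S}$, consisting of $d_\ell\times d_{\ell-1}$ matrices. It defines the convolution
\[
(\Lambda_\ell h)(g)=\sum_{a\in S}W_{\ell,a}\,h(g+a).
\]
On an input $f:G\to\R^d$, the network computes
\[
h^{(0)}=f,\qquad z^{(\ell)}=\Lambda_\ell h^{(\ell-1)},\qquad h^{(\ell)}=\sigma(z^{(\ell)}),\qquad H_b(f)=\ip{u}{h^{(t)}} .
\]
We call $u:G\to\R^{d_t}$ the \emph{head}. The label of $f$ is the sign of $H_b(f)$. With $\odot$ denoting the entrywise product, backpropagation reads
\begin{equation}\label{eq:back}
\gamma^{(t)}=u,\qquad s^{(\ell)}=\sigma'(z^{(\ell)})\odot\gamma^{(\ell)},\qquad \gamma^{(\ell-1)}=\Lambda_\ell^\top s^{(\ell)},\qquad \nabla H_b(f)=\gamma^{(0)} .
\end{equation}
The same quantities for a second input $\bar f$ carry a bar.

Throughout, $\sigma:\R\to\R$ is real analytic and not a polynomial, with $\sigma(0)=0$ and $\sigma'(0)\ne0$. This covers every nonlinear analytic activation allowed in \cite{DM}. Examples are $\tanh$, $\arctan$, GELU, SiLU, and softplus shifted to vanish at $0$. We write $\phi=1/\sigma'$ wherever this is defined.

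\subsection{Weights and symmetries}
``Almost every'' refers to Lebesgue measure. In particular, the Gaussian initialization of \cite{DM} is covered. We often use the fact that a nonzero analytic function on $\R^N$ is nonzero almost everywhere.

A \emph{symmetry} is a permutation matrix or, if $\sigma$ is odd, a signed permutation matrix. If $M$ is a symmetry, then $H_b$ is unchanged when we replace every $W_{\ell,a}$ by $MW_{\ell,a}$ and every $W_{\ell+1,a}$ by $W_{\ell+1,a}M^\top$. For $\ell=t$, the second replacement is $u(g)\mapsto Mu(g)$. Two networks are \emph{equivalent} if they are related by such moves and by multiplying $u$ by a nonzero scalar. Equivalent networks that agree on one nonzero label are the same classifier.

We write $v\parallel w$ if $v$ is a nonzero scalar times $w$. Thus a gradient step from $f$ to $f'$ satisfies $f-f'\parallel\nabla H_b(f)$.

\subsection{Windows and local equations}\label{sec:windows}
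Fix the filters. The forward and backward recursions make sense for arbitrary $f,u$ on $\Z^D$, and functions on $G$ are the periodic case. Let
\[
\Omega=\{0,\ldots,kd-1\}^D,\qquad B=\{-kd,\ldots,2kd-1\}^D .
\]
Each signal at a site depends only on the values of $f,u$ within $\ell_\infty$-distance $t(k-1)<kd$ of that site. So the restrictions of all signals to $\Omega$ are analytic functions of $(u,f,\bar f)|_B$. We call the translates of $B$ \emph{windows}. The group $G$ contains $T=\lfloor m/(3kd)\rfloor^D$ disjoint windows.

A \emph{local equation} has the form $\Phi(\theta,(u,f,\bar f)|_B)=0$, where $\Phi$ is analytic and $\theta$ is a parameter. It \emph{holds in every window} if it is satisfied by all translates of the given triple $(u,f,\bar f)$. It \emph{holds identically} if $\Phi(\theta,\cdot)\equiv0$. The following version of Sontag's principle connects the two.

\begin{lemma}\label{lem:sample}
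Let $\Theta\subset\R^e$ be open, and let $\Phi$ be an analytic map on $\Theta\times\R^N$. For almost every $x_1,\ldots,x_{e+1}\in\R^N$, every $\theta$ with $\Phi(\theta,x_1)=\cdots=\Phi(\theta,x_{e+1})=0$ satisfies $\Phi(\theta,\cdot)\equiv0$.
\end{lemma}

\begin{proof}
Passing to $\|\Phi\|^2$, we may assume that $\Phi$ is scalar. Let $\Theta^*$ be the open set of $\theta$ with $\Phi(\theta,\cdot)\not\equiv0$. Let $Z_i$ be the set of $\theta\in\Theta^*$ that satisfy the first $i$ equations. We claim that, if each $x_i$ in turn avoids a null set, then $Z_i$ is covered by countably many connected analytic submanifolds of $\Theta^*$ of dimension $e-i$. In particular, $Z_{e+1}$ is empty.

This is clear for $i=0$. Given a cover of $Z_i$, choose a point on each manifold. For almost every $x_{i+1}$, the function $\Phi(\cdot,x_{i+1})$ is nonzero at all the chosen points. The zeros of a nonzero analytic function on a connected manifold are covered by countably many analytic hypersurfaces. Indeed, in local coordinates, at each zero some partial derivative of order $\ge0$ vanishes and has a nonzero gradient. This proves the claim.

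The set of $(x_1,\ldots,x_{e+1})$ with $Z_{e+1}\neq\emptyset$ is the projection of a countable union of compact sets. It is therefore measurable, and it is null by Fubini's theorem.
\end{proof}

\section{Results}\label{sec:results}
A \emph{rival} is any network with the same architecture and activation as the true one. Its weights are arbitrary, and may depend on the observations. We mark its weights and signals with a hat.

\begin{theorem}\label{thm:main}
Suppose that $|G|\ge2d\,(6k^2d^2)^D$. For almost every choice of filters, and almost every $(u,f,\bar f)$, the following holds for every rival.
\begin{enumerate}
\item If $\nabla\hat H_b(f)\parallel\nabla H_b(f)$, then the rival is equivalent to a network with filters $W_1,\ldots,W_{t-1},MW_t$ and head $\hat u$, where $M$ is an invertible $d_t\times d_t$ matrix and
\begin{equation}\label{eq:fiber}
\sigma'(Mz^{(t)}(g))\odot\hat u(g)=M^{-\top}s^{(t)}(g)\qquad\text{for all }g\in G .
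\end{equation}
\item If in addition $\nabla\hat H_b(\bar f)\parallel\nabla H_b(\bar f)$, then the rival is equivalent to the true network.
\end{enumerate}
\end{theorem}

The first part is sharp. For every $M$ near the identity, \eqref{eq:fiber} defines a head $\hat u$, and by \eqref{eq:back} the resulting network has the same gradient at $f$. Hence one example leaves a family of dimension $d_t^2$, and two are necessary for exact recovery. The condition on $|G|$ is compatible with the assumptions of \cite{DM}, for instance when the widths are polylogarithmic in $|G|$.

Nothing similar holds if the first layer $\Lambda_1$ is an unrestricted $N_1\times N_0$ matrix. Given fewer than $N_1$ inputs, choose $w\neq0$ orthogonal to all of them, and $v\ne0$ orthogonal to all the corresponding signals $s^{(1)}$. Adding any multiple of $vw^\top$ to $\Lambda_1$ then changes none of the outputs or gradients. Locality matters as well. If $S=G$ and there are fewer than $d_1$ inputs, we can take $v,w$ to be constant functions on $G$, and then $vw^\top$ is a convolution.

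The next result is algorithmic. We count arithmetic operations on real numbers, evaluations of $\sigma$, extraction of roots, and diagonalization of a matrix with distinct real eigenvalues as exact steps.

\begin{theorem}\label{thm:alg}
Suppose that $1/\sigma'$ is a polynomial of degree $r$, as for $\sigma=\arctan$ with $r=2$, and that $|G|\ge d^{r+1}(6k^2d^2)^D$. There is a randomized algorithm that receives $f,\bar f$ and nonzero multiples of $\nabla H_b(f),\nabla H_b(\bar f)$, and runs in time polynomial in $N_0$. For almost every choice of filters and almost every $(u,f,\bar f)$, it outputs a network equivalent to the true one with probability $1$. The exponent of the polynomial is absolute, and in particular independent of the depth.
\end{theorem}

Publishing optimal perturbations instead of gradient steps does not help the owner.

\begin{corollary}\label{cor:nearest}
Suppose that $\sigma'$ has no zeros. For almost every choice of filters and almost every $(u,f,\bar f)$, the following holds. If $f^\star,\bar f^\star$ are points of $\{H_b=0\}$ nearest to $f,\bar f$, then
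\[
f-f^\star\parallel\nabla H_b(f^\star),\qquad \bar f-\bar f^\star\parallel\nabla H_b(\bar f^\star).
\]
Moreover, under their respective hypotheses, Theorems~\ref{thm:main} and~\ref{thm:alg} apply to the inputs $f^\star,\bar f^\star$.
\end{corollary}

We next allow noise. We also use the distribution of the head, which removes the need for a second example. The input may be any bounded image with a little independent uniform noise added to its entries. We write $X_m=O_P(\epsilon_m)$ if $X_m/\epsilon_m$ is bounded in probability.

\begin{theorem}\label{thm:noise}
Fix $D$, $S$, $\sigma$, the widths, and constants $A>0$, $\nu\ge0$, and let $m\to\infty$. Let $f$ have independent entries in $[-1,1]$, each with a density bounded by $A$. Independently, let $u\sim\cN(0,I/N_t)$ and $\xi\sim\cN(0,\nu I/N_t)$, where $\xi\in\R^{N_0}$.

There is an estimator, with a tuning parameter $R$, that receives only $f$ and a nonzero multiple of $\nabla H_b(f)+\xi$. For almost every choice of filters and every large enough constant $R$, it has the following properties.
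\begin{enumerate}
\item It recovers all the filters $W_1,\ldots,W_t$, up to symmetries, with error $O_P(|G|^{-1/2})$.
\item Suppose that $\nu=0$, that $D\le3$, and that $\sigma'$ has no zeros. Then it also outputs a head such that the lines spanned by $\nabla\hat H_b(x)$ and $\nabla H_b(x)$ form an angle $O_P(|G|^{-1/2})$, uniformly over all inputs $x$ with $\|x\|_\infty\le1$.
\end{enumerate}
\end{theorem}

Since $\nu$ is arbitrary, the noise may exceed the gradient by any constant factor. By the second part, whoever sees one gradient attack can reproduce the direction of that attack at every other input.

All these results rest on the following theorem, which concerns the network on $\Z^D$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Suppose that every matrix $W_{i,a}$ has full row rank and no zero entries, and let $0\le\ell<t$. For $g\in\Z^D$, let $Y_g$ be an analytic map from a neighborhood of $0\in\R^{d_\ell}$ to $\R^{d_\ell}$, with $Y_g=0$ for $g\notin\Omega$. Suppose that
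\begin{equation}\label{eq:relation}
\sum_g\ip{Y_g(h^{(\ell)}(g))}{\gamma^{(\ell)}(g)}=0
\end{equation}
for all $u$ and all $f$ near $0$. Then every $W_{\ell+1,a}Y_g$ is constant near $0$, and $\Lambda_{\ell+1}$ annihilates the function $g\mapsto Y_g(0)$.
\end{theorem}

\section{Proof sketch}\label{sec:sketch}
We remove the layers one at a time, starting from the input. Suppose that $h^{(\ell-1)}$ and $\gamma^{(\ell-1)}$ are known. For $\ell=1$ these are the image and its perturbation.

The signal $\gamma^{(\ell-1)}$ is in the range of $\Lambda_\ell^\top$, so it is orthogonal to $\ker\Lambda_\ell$. Since the width drops, this kernel contains functions of small support. Since the weights are shared, it also contains all their translates. Thus one image provides many windows that satisfy the same linear relations. By Lemma~\ref{lem:sample} and rigidity, these windows satisfy no other common linear relations. So we learn the kernel, and this determines the filter up to a mixing $W_\ell\mapsto MW_\ell$ of its output channels.

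To find $M$, we use the next layer. A guess for $M$ tells us which values of $\sigma'$ to divide by in \eqref{eq:back}. With the correct guess we obtain $\gamma^{(\ell)}$, which again satisfies linear relations. If an incorrect guess also produced such relations, they would be of the form \eqref{eq:relation}, and rigidity rules this out. The last layer has no successor, which is why one matrix remains undetermined. A second example supplies the missing relation, namely that both examples lead to the same $u$.

The difficulty in proving rigidity is that the upper layers have a large kernel, which varies with the input. A vector could survive layer $\ell+1$ and be annihilated later. We follow the extreme corner of its support through the layers. At the corner there is only one path, so different sites cannot cancel. A functional equation shows that different channels cannot cancel in the first step. In each later step, the corner neuron sees a new site, which lets us vary its gates while holding the vector fixed.

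\section{Identifying a single linear convolutional layer}\label{sec:layer}
In this section, $W=(W_a)_{a\in S}$ is a filter of $q\times p$ matrices with $q<p\le d$, and $\Lambda$ is its convolution on $\Z^D$. We order $\Z^D$ lexicographically. This order is invariant under translations. Let $a_-$ and $a_+$ be the smallest and largest elements of $S$.

The \emph{symbol} of $W$ is $P(\zeta)=\sum_aW_a\zeta^a$, viewed as a matrix over the field $\R(\zeta_1,\ldots,\zeta_D)$. If we encode a finitely supported function $c$ by $\sum_gc(g)\zeta^{-g}$, then $\Lambda$ acts as multiplication by $P$. Define
\[
K(W)=\{c:\Z^D\to\R^p\ :\ c\text{ is supported in }\Omega,\ \Lambda c=0\}.
\]
For every filter, \emph{the elements of $K(W)$ span $\ker P$ over the field}. Indeed, by Cramer's rule, $\ker P$ has a basis whose entries are zeros or signed minors of $P$. These have degree at most $q(k-1)$ in each variable, so a translation moves their supports into $\Omega$.

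We call $W$ \emph{regular} if it satisfies the following conditions.
\begin{enumerate}
\item[(R1)] Each $W_a$ has rank $q$ and no zero entries.
\item[(R2)] $P(\zeta)$ has rank $q$ whenever $\zeta_1,\ldots,\zeta_D$ are roots of unity.
\item[(R3)] If the symbol of a filter $w$ with one row lies in the row space of $P$ over the field, then $w_a=\alpha^\top W_a$ for all $a$, for some $\alpha\in\R^q$.
\end{enumerate}
By Fourier decomposition, (R2) says that $\Lambda^\top$ is injective on $\Z_m^D$ for every $m$.

\begin{lemma}\label{lem:regular}
Almost every filter is regular.
\end{lemma}

\begin{proof}
Condition (R1) is clearly generic. For each of the countably many $\zeta$ in (R2), some maximal minor of $P(\zeta)$ is a nonzero polynomial in $W$. So (R2) is generic too.

When $P$ has rank $q$, the hypothesis of (R3) says that all minors of order $q+1$ vanish after the symbol of $w$ is appended to $P$. This is a linear system in $w$, with coefficients polynomial in $W$. Its solutions include the $q$-dimensional space of filters $\alpha^\top W$. The rank of the system is maximal for almost every $W$, so it suffices to find one $P$ of rank $q$ with no further solutions.

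Take the rows $P_j=\zeta^{a_+}e_j^\top-\zeta^{a_-}e_{j+1}^\top$ for $j\in[q]$, and put $b=a_+-a_-$. The kernel contains $e_i$ for $i>q+1$, and it contains $\sum_{j=1}^{q+1}\zeta^{jb}e_j$. So if $(Q_1,\ldots,Q_p)$ is the symbol of a solution, then $Q_i=0$ for $i>q+1$, and
\[
\sum_{j=1}^{q+1}\zeta^{jb}Q_j=0 .
\]
The exponents of the $j$th summand lie in the interval $[a_-+jb,\ a_-+(j+1)b]$. These intervals meet only at their endpoints. Hence $Q_j=\alpha_j\zeta^{a_+}-\alpha_{j-1}\zeta^{a_-}$ for real numbers $\alpha_j$ with $\alpha_0=\alpha_{q+1}=0$. The solution is therefore $\sum_j\alpha_jP_j$.
\end{proof}

\begin{lemma}\label{lem:layer}
Let $W$ be regular.
\begin{enumerate}
\item The filters with one row that annihilate $K(W)$ are exactly the filters $\alpha^\top W$, $\alpha\in\R^q$.
\item If $\hat W$ is any $q\times p$ filter with $K(\hat W)\subset K(W)$, then $\hat W=MW$ for an invertible real matrix $M$. In particular, $K(\hat W)=K(W)$.
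\item The vectors $c(g)$, for $c\in K(W)$ and $g\in\Omega$, span $\R^p$.
\end{enumerate}
\end{lemma}

\begin{proof}
A row that annihilates $K(W)$ annihilates $\ker P$, so it lies in the row space of $P$. Together with (R3), this gives the first claim.

For the second, we have $\ker\hat P\subset\ker P$, while $\dim\ker\hat P\ge p-q=\dim\ker P$. So the kernels are equal. The first claim gives $\hat W=MW$, and $M$ is invertible because $\hat P$ has rank $q$.

For the third, let $v$ be orthogonal to all the vectors $c(g)$. The filter that equals $v^\top$ at $a_-$ and vanishes elsewhere annihilates $K(W)$. So $v^\top=\alpha^\top W_{a_-}$ and $0=\alpha^\top W_{a_+}$ for some $\alpha$. By (R1), $\alpha=0$, and hence $v=0$.
\end{proof}

\section{Rigidity of the backpropagated signal}\label{sec:rigid}
We will repeatedly use the following observation.
\begin{equation}\label{eq:span}
\parbox{0.85\textwidth}{If $w\in\R^q$ has no zero entries and $O\subset\R^q$ is open and nonempty, then the vectors $w\odot\sigma'(z)$, $z\in O$, span $\R^q$.}
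\end{equation}
Indeed, if $y$ is orthogonal to all of them, then differentiating in $z_j$ gives $w_jy_j\sigma''(z_j)=0$ on $O$. Hence $y_j=0$.

\subsection{Step 1: One site, one layer}

\begin{lemma}\label{lem:onesite}
Let $n\ge3$, let $A_1,\ldots,A_n$ be $q\times p$ matrices of rank $q$, and let $w\in\R^q$ have no zero entries. Let $U\subset\R^p$ be an open ball around $0$, and let $V_1,\ldots,V_n:U\to\R^q$ be smooth. If
\[
\Big\langle w\odot\sigma'\Big(\sum_iA_ix_i\Big),\ \sum_iV_i(x_i)\Big\rangle=0
\]
on $U^n$, then $\sum_iV_i(x_i)=0$ on $U^n$.
\end{lemma}

\begin{proof}
Put $z=\sum_iA_ix_i$. Take $i\ne j$ and vectors $y_i,y_j$ with $A_iy_i=A_jy_j$. Moving $x_i$ along $y_i$ and $x_j$ along $-y_j$ leaves $z$ fixed. Differentiating in this direction gives
\[
\ip{w\odot\sigma'(z)}{V_i'(x_i)y_i-V_j'(x_j)y_j}=0 .
\]
By moving a third variable, we can make $z$ range over an open set while $x_i,x_j$ stay fixed. So \eqref{eq:span} gives
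\[
V_i'(x_i)y_i=V_j'(x_j)y_j\qquad\text{whenever }i\ne j\text{ and }A_iy_i=A_jy_j .
\]
Let $A_1^+$ be a right inverse of $A_1$, and put $C=V_1'(0)A_1^+$. Comparison with the index $1$ gives $V_j'\equiv CA_j$ for $j\ne1$. Comparison with the index $2$ then gives the same for $j=1$. Thus $\sum_iV_i(x_i)=Cz+c$ for a constant vector $c$, and
\[
\sum_{j=1}^qw_j\,\sigma'(z_j)\,(Cz+c)_j=0 .
\]
This holds on an open set, and hence on all of $\R^q$.

For $i\ne j$, differentiating in $z_i$ and $z_j$ gives $w_iC_{ij}\sigma''(z_i)+w_jC_{ji}\sigma''(z_j)=0$. As $\sigma''$ is not constant, $C$ is diagonal. The variables now separate, so each function $\sigma'(z_j)(C_{jj}z_j+c_j)$ is constant. If $C_{jj}\ne0$, this function has a zero, which forces $\sigma'\equiv0$. So $C_{jj}=0$. Finally $c_j=0$, as $\sigma'$ is not constant.
\end{proof}

\subsection{Step 2: Following the corner through the layers}

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
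We first note that $h:=h^{(\ell)}$ can be treated as a free variable near $0$. Each $\Lambda_i^\top$ is injective on finitely supported functions: if $g$ is the largest site in the support of $s$, then $(\Lambda_i^\top s)(g+a_+)=W_{i,a_+}^\top s(g)\ne0$. The derivative of $f\mapsto h$ at $0$ is $\sigma'(0)^\ell\Lambda_\ell\cdots\Lambda_1$. It is therefore onto after restriction to any finite set of sites, so $h$ covers a neighborhood of $0$ on these sites. From now on, all functions are analytic germs at $h=0$, each depending on finitely many sites.

Put $v(g)=Y_g(h(g))$, and propagate this vector forward:
\[
v^{(\ell+1)}=\Lambda_{\ell+1}v,\qquad v^{(i+1)}=\Lambda_{i+1}\big(\sigma'(z^{(i)})\odot v^{(i)}\big).
\]
By \eqref{eq:back}, the left side of \eqref{eq:relation} equals $\ip{u}{\sigma'(z^{(t)})\odot v^{(t)}}$. Since $u$ is arbitrary and $\sigma'(0)\ne0$, we have $v^{(t)}\equiv0$.

We claim that $v^{(\ell+1)}\equiv0$. Otherwise, let $g_{\ell+1}$ be the largest site at which $v^{(\ell+1)}$ is a nonzero germ, and put $g_{i+1}=g_i-a_-$. By induction, $v^{(i)}$ vanishes at all sites larger than $g_i$, and
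\begin{equation}\label{eq:corner}
v^{(i+1)}(g_{i+1})=W_{i+1,a_-}\big(\sigma'(z^{(i)}(g_i))\odot v^{(i)}(g_i)\big).
\end{equation}
We show that if $\ell<i<t$ and $v^{(i)}(g_i)\not\equiv0$, then $v^{(i+1)}(g_{i+1})\not\equiv0$. This will contradict $v^{(t)}\equiv0$. Let $w$ be a row of $W_{i+1,a_-}$. If \eqref{eq:corner} vanished, we would have
\begin{equation}\label{eq:vanish}
\ip{w\odot\sigma'(z^{(i)}(g_i))}{v^{(i)}(g_i)}\equiv0 .
\end{equation}

Suppose first that $i=\ell+1$. In terms of the variables $x_a=h(g_i+a)$, we have
\[
z^{(i)}(g_i)=\sum_{a\in S}W_{i,a}x_a,\qquad v^{(i)}(g_i)=\sum_{a\in S}W_{i,a}Y_{g_i+a}(x_a).
\]
So \eqref{eq:vanish} and Lemma~\ref{lem:onesite} give $v^{(i)}(g_i)\equiv0$, a contradiction.

Now suppose that $i\ge\ell+2$. The largest site of $h$ on which $z^{(j)}(g_j)$ depends is $g_j^*=g_j+(j-\ell)a_+$. These sites increase strictly, since $g_{j+1}^*-g_j^*=a_+-a_-$. By \eqref{eq:corner} and induction, $v^{(i)}(g_i)$ depends only on sites up to $g_{i-1}^*$. In particular, it does not depend on $h(g_i^*)$. On the other hand, the derivative of $z^{(i)}(g_i)$ with respect to $h(g_i^*)$ at $h=0$ is
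\[
\sigma'(0)^{i-\ell-1}\,W_{i,a_+}\cdots W_{\ell+1,a_+} .
\]
This matrix is onto, so the derivative is onto near $0$. Starting from any small $h$ and varying only $h(g_i^*)$, we can thus move $z^{(i)}(g_i)$ over an open set while $v^{(i)}(g_i)$ stays fixed. Now \eqref{eq:vanish} and \eqref{eq:span} give $v^{(i)}(g_i)\equiv0$, again a contradiction.

This proves the claim. That is, $\sum_aW_{\ell+1,a}Y_{g+a}(h(g+a))\equiv0$ for every $g$. The summands depend on separate variables, so each is constant. Setting $h=0$ gives the last assertion of the theorem.
\end{proof}

\subsection{Recognizing a symmetry}
We need one more functional equation.

\begin{lemma}\label{lem:row}
Let $M$ be an invertible $q\times q$ matrix. Suppose that for each row $\mu$ of $M$ there are $\lambda\in\R$ and $0\ne\beta\in\R^q$ such that $\sum_j\beta_j\sigma'(z_j)=\lambda\sigma'(\ip{\mu}{z})$ for all $z$ near $0$. Then $M$ is a symmetry.
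\end{lemma}

\begin{proof}
The left side is not constant, so $\lambda\ne0$. For $i\ne j$, differentiating in $z_i$ and $z_j$ gives $\mu_i\mu_j\sigma'''(\ip{\mu}{z})=0$. Hence $\mu=\alpha e_j$ for some $j$ and some $\alpha\ne0$. It follows that $\beta_i=0$ for $i\ne j$, and setting $z=0$ gives $\beta_j=\lambda$. So $\sigma'(\alpha x)=\sigma'(x)$ near $0$. Comparing a nonzero Taylor coefficient of positive order gives $\alpha=\pm1$. If $\alpha=-1$, then $\sigma'$ is even, so $\sigma$ is odd. Since $M$ is invertible, different rows have different indices $j$.
\end{proof}

\section{Deriving the main results}\label{sec:main}
In this section we fix regular filters $W_1,\ldots,W_t$. By Lemma~\ref{lem:regular}, this excludes a null set.

\subsection{Two examples determine the network}
We use three families of local equations. The parameters are a function $c$ on $\Omega$, an invertible matrix $M$, and a scalar $\rho$:
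\begin{gather}
\sum_{g\in\Omega}\ip{c(g)}{\gamma^{(\ell-1)}(g)}=0,\label{eq:E1}\\
\sum_{(g,j)\in\Omega\times[d_\ell]}c_j(g)\,\big(M^{-\top}s^{(\ell)}(g)\big)_j\prod_{(g',j')\ne(g,j)}\sigma'\big((Mz^{(\ell)}(g'))_{j'}\big)=0,\label{eq:E2}\\
\sigma'(M\bar z^{(t)}(0))\odot M^{-\top}s^{(t)}(0)=\rho\,\sigma'(Mz^{(t)}(0))\odot M^{-\top}\bar s^{(t)}(0).\label{eq:E3}
\end{gather}
The product in \eqref{eq:E2} also runs over $\Omega\times[d_\ell]$.

Call $(u,f,\bar f)$ \emph{good} if $u\ne0$, no entry of any $\sigma'(z^{(\ell)})$ or $\sigma'(\bar z^{(\ell)})$ vanishes, and each of these equations that holds in every window holds identically. The entries in question are analytic in the input and nonzero at the zero input. Each family has at most $d|\Omega|+d^2$ parameters. Since $|\Omega|\ge2d$ and $d\ge2$, the assumption on $|G|$ gives
\[
T\ge\frac{|G|}{(6kd)^D}\ge2d|\Omega|\ge d|\Omega|+d^2+3 .
\]
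So Lemma~\ref{lem:sample}, applied to disjoint windows, shows that almost every triple is good. There are two windows to spare, which we use in Section~\ref{sec:nearest}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a good triple and a rival with $\nabla\hat H_b(f)\parallel\nabla H_b(f)$. We show by induction on $\ell\le t$ that, after passing to an equivalent rival,
\begin{equation}\label{eq:induction}
\hat W_i=W_i\ \text{ for all }i<\ell,\qquad\hat\gamma^{(\ell-1)}=\gamma^{(\ell-1)} .
\end{equation}
For $\ell=1$, it suffices to rescale $\hat u$. Assume that \eqref{eq:induction} holds for $\ell$.

\emph{The filter up to mixing.}
Let $c\in K(\hat W_\ell)$. Since $\gamma^{(\ell-1)}=\hat\Lambda_\ell^\top\hat s^{(\ell)}$, equation \eqref{eq:E1} holds in every window, and hence identically. Theorem~\ref{thm:rigid}, applied to the constant maps $Y_g=c(g)$, gives $c\in K(W_\ell)$. By Lemma~\ref{lem:layer}, $\hat W_\ell=MW_\ell$ with $M$ invertible. Therefore $\hat z^{(\ell)}=Mz^{(\ell)}$ and $\Lambda_\ell^\top M^\top\hat s^{(\ell)}=\Lambda_\ell^\top s^{(\ell)}$. As $\Lambda_\ell^\top$ is injective,
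\begin{equation}\label{eq:mixed}
\sigma'(Mz^{(\ell)})\odot\hat\gamma^{(\ell)}=M^{-\top}s^{(\ell)} .
\end{equation}
If $\ell=t$, this is the first part of the theorem.

\emph{The mixing is a symmetry.}
Suppose that $\ell<t$, and let $c\in K(\hat W_{\ell+1})$. By \eqref{eq:mixed}, the left side of \eqref{eq:E2} is a multiple of $\sum_g\ip{c(g)}{\hat\gamma^{(\ell)}(g)}$, which is zero. The same is true in every window, so \eqref{eq:E2} holds identically. Near $f=0$, we may divide it by the product of all the factors $\sigma'$. We obtain \eqref{eq:relation} with
\[
Y_g(h)=\sigma'(z)\odot M^{-1}\big(c(g)\odot\phi(Mz)\big),\qquad z=\sigma^{-1}(h),
\]
where $\sigma^{-1}$ is the local inverse at $0$.

We use both conclusions of Theorem~\ref{thm:rigid}. First, $Y_g(0)=M^{-1}c(g)$, so $M^{-1}c\in K(W_{\ell+1})$. As $c$ was arbitrary, $K(\hat W_{\ell+1}M)\subset K(W_{\ell+1})$. By Lemma~\ref{lem:layer}, these spaces are equal, and the vectors $c(g)$ with $c\in K(\hat W_{\ell+1})$ span $\R^{d_\ell}$.

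Second, fix a row $w$ of $W_{\ell+1,a_-}$. Then $\ip{w}{Y_g}$ is constant. This property is linear in the vector $c(g)$, so it remains true when $c(g)$ is replaced by any basis vector $e_i$. Writing $\mu$ for the $i$th row of $M$, we conclude that
\[
\phi(\ip{\mu}{z})\sum_jw_j\,(M^{-1})_{ji}\,\sigma'(z_j)
\]
is constant near $0$. The coefficients $w_j(M^{-1})_{ji}$ are not all zero. By Lemma~\ref{lem:row}, $M$ is a symmetry. After passing to an equivalent rival we have $M=I$, and then \eqref{eq:mixed} gives $\hat\gamma^{(\ell)}=\gamma^{(\ell)}$. This completes the induction.

\emph{The second example.}
Let the rival have the form given by the first part, and suppose that $\nabla\hat H_b(\bar f)=\rho\nabla H_b(\bar f)$. The first $t-1$ layers agree, so we can cancel their injective factors in \eqref{eq:back}, and then cancel $\Lambda_t^\top$. This gives
\[
\sigma'(M\bar z^{(t)})\odot\hat u=\rho M^{-\top}\bar s^{(t)} .
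\]
Together with \eqref{eq:fiber}, this shows that \eqref{eq:E3} holds in every window, and hence identically. As in the proof of Theorem~\ref{thm:rigid}, the vectors $z=z^{(t)}(0)$ and $\bar z=\bar z^{(t)}(0)$ are free variables near $0$. Thus
\[
\sigma'(M\bar z)\odot M^{-\top}(\sigma'(z)\odot v)=\rho\,\sigma'(Mz)\odot M^{-\top}(\sigma'(\bar z)\odot v)
\]
for all $v\in\R^{d_t}$ and all small $z,\bar z$. Taking $z=\bar z=0$ gives $\rho=1$. Given $i$, choose $j$ with $(M^{-\top})_{ij}\ne0$, and take $\bar z=0$ and $v=e_j$. The $i$th coordinate reads $\sigma'(z_j)=\sigma'((Mz)_i)$. By Lemma~\ref{lem:row}, $M$ is a symmetry. So we may assume that $M=I$, and then \eqref{eq:fiber} gives $\hat u=u$.
\end{proof}

\subsection{The algorithm}
When $\phi$ is a polynomial, the search for $M$ becomes linear algebra.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We add two families of local equations to the definition of a good triple:
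\begin{gather}
\sum_{g\in\Omega}\ip{X_g(z^{(\ell)}(g))}{s^{(\ell)}(g)}=0\qquad(1\le\ell<t),\label{eq:E4}\\
\ip{X(z^{(t)}(0))}{s^{(t)}(0)}=\ip{\bar X(\bar z^{(t)}(0))}{\bar s^{(t)}(0)} .\label{eq:E5}
\end{gather}
The parameters $X_g,X,\bar X$ are polynomial maps of degree at most $r$. Each family has at most $(d-1)d^r|\Omega|$ parameters, while now $T\ge d^{r+1}|\Omega|$. So almost every triple is good, again with two windows to spare.

After rescaling $u$, the algorithm is given $\gamma^{(0)}$ and $\rho\bar\gamma^{(0)}$, where $\rho\neq0$ is unknown. Suppose that it knows $h^{(\ell-1)},\bar h^{(\ell-1)},\gamma^{(\ell-1)}$ and $\rho\bar\gamma^{(\ell-1)}$. It recovers layer $\ell$ in three steps. Put $q=d_\ell$.

\emph{Step 1.}
Compute the space of all $c$ for which \eqref{eq:E1} holds in every window. By Theorem~\ref{thm:rigid}, this space is $K(W_\ell)$. Compute a basis of the filters with one row that annihilate it. By Lemma~\ref{lem:layer}, these rows form a filter $\tilde W=MW_\ell$, for an unknown invertible $M$. Compute $\tilde z=\tilde\Lambda h^{(\ell-1)}$, and solve $\tilde\Lambda^\top\tilde s=\gamma^{(\ell-1)}$. Then $\tilde z=Mz^{(\ell)}$ and $\tilde s=M^{-\top}s^{(\ell)}$. Do the same for the second example.

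\emph{Step 2.}
Consider \eqref{eq:E4} if $\ell<t$, and \eqref{eq:E5} if $\ell=t$, with the computed signals in place of the true ones. Compute all polynomial maps of degree at most $r$ that satisfy this equation in every window. This is a linear system. Let $\cF$ be the span of all the maps that occur in its solutions. We claim that
\begin{equation}\label{eq:F}
\cF=\big\{\,y\mapsto M\big(b\odot\phi(M^{-1}y)\big)\ :\ b\in\R^q\,\big\}.
\end{equation}
The substitution $X(z)=M^{-1}F(Mz)$ turns $\ip{F(\tilde z)}{\tilde s}$ into $\ip{X(z^{(\ell)})}{s^{(\ell)}}$, and $\rho$ only rescales $\bar X$. So it suffices to prove the claim for $M=I$ and $\rho=1$.

Let $\ell<t$. A solution satisfies \eqref{eq:relation} identically, with $Y_g=\sigma'(z)\odot X_g(z)$ and $z=\sigma^{-1}(h)$. By Theorem~\ref{thm:rigid}, the rational function $\sum_jw_jX_{g,j}(z)/\phi(z_j)$ is constant, where $w$ is a row of $W_{\ell+1,a_-}$. The polynomials $\phi(z_j)$ involve different variables, so they are pairwise coprime. Clearing denominators shows that $\phi(z_j)$ divides $X_{g,j}$. By the degree bound, $X_g(z)=b\odot\phi(z)$ for some $b$. Conversely, each $c\in K(W_{\ell+1})$ gives the solution $X_g(z)=c(g)\odot\phi(z)$, and the vectors $c(g)$ span $\R^q$ by Lemma~\ref{lem:layer}.

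If $\ell=t$, then \eqref{eq:E5} holds identically exactly when $\sigma'(z)\odot X(z)=\sigma'(\bar z)\odot\bar X(\bar z)$ for all $z,\bar z$. This means that both sides equal the same constant vector $b$. The claim follows.

\emph{Step 3.}
Draw $F\in\cF$ and $y\in\R^q$ from nondegenerate Gaussian distributions. By \eqref{eq:F},
\[
F'(y)=M\,\diag\big(b\odot\phi'(M^{-1}y)\big)M^{-1}.
\]
With probability $1$, the entries of $b$ are nonzero and this matrix has distinct eigenvalues. Its eigenvectors are the columns of $M$, up to order and scale. Pass to this basis. After permuting the channels of the true network, we now have $M=\diag(1/\alpha_1,\ldots,1/\alpha_q)$.

The $j$th coordinate of $F$ is then a nonzero multiple of $\phi(\alpha_jy_j)$. Since $\phi(0)\ne0$, we can normalize it to obtain the polynomial $\phi(\alpha_j\,\cdot)$. Its leading coefficient gives $|\alpha_j|$. Choose a sign that reproduces this polynomial. If both signs do, then $\sigma$ is odd and the choice is a symmetry. We have thus found $W_\ell$ up to a symmetry.

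Finally, compute $h^{(\ell)}=\sigma(z^{(\ell)})$ and $\gamma^{(\ell)}=\phi(z^{(\ell)})\odot s^{(\ell)}$, do the same for the second example, and continue. At the end, $\gamma^{(t)}=u$. There are $t<d$ rounds. By the assumption on $|G|$, each round uses a bounded number of linear algebra computations, on matrices whose dimensions are at most $N_0^2$.
\end{proof}

\subsection{Nearest adversarial examples}\label{sec:nearest}
The points $f^\star,\bar f^\star$ depend on the network and lie on a hypersurface, so we must check that they are still generic enough.

\begin{proof}[Proof of Corollary~\ref{cor:nearest}]
For $u\ne0$, the gradient never vanishes, by \eqref{eq:back} and (R2). So $\{H_b=0\}$ is a smooth closed hypersurface, and it contains $0$. Almost every $f$ lies outside it, and then $f-f^\star\parallel\nabla H_b(f^\star)$ by the Lagrange condition. The same holds for $\bar f$. It remains to show that $(u,f^\star,\bar f^\star)$ is good.

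Consider the manifold
\[
Z=\{(u,x,\bar x):u\ne0,\ H_b(x)=H_b(\bar x)=0\}.
\]
It is covered by countably many charts, in each of which one coordinate of $x$ and one coordinate of $\bar x$ are smooth functions of all the others. These two coordinates meet at most two of the $T$ disjoint windows. The entries in the other $T-2$ windows are free coordinates of the chart. By Lemma~\ref{lem:sample}, the set $Z_0$ of triples that are not good is null in $Z$.

The map
\[
(u,x,\bar x,\eta,\bar\eta)\mapsto\big(u,\ x+\eta\nabla H_b(x),\ \bar x+\bar\eta\nabla H_b(\bar x)\big)
\]
on $Z\times\R^2$ is a smooth map between manifolds of the same dimension. So the image of $Z_0\times\R^2$ is null. For every $(u,f,\bar f)$ with $u\neq 0$ outside this image, the triple $(u,f^\star,\bar f^\star)$ is good.
\end{proof}

\section{Recovery from one noisy example}\label{sec:noise}
Write $W=(W_1,\ldots,W_t)$, and let $J_W(f)$ be the Jacobian of $f\mapsto h^{(t)}$. Given $f$, the vector $y=\sqrt{N_t}(\nabla H_b(f)+\xi)$ is a centered Gaussian with covariance $J_W^\top J_W+\nu I$. We estimate $W$ by fitting this covariance.

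For $\theta=(W,\lambda,\nu)$, let $\Sigma_\theta$ be the principal submatrix of $\lambda J_W^\top J_W+\nu I$ on the sites of $\Omega$. It is an analytic function of $\theta$ and $f|_B$, and it does not depend on $m$ when $m\ge3kd$. Entries between sites at $\ell_\infty$-distance more than $t(k-1)$ vanish, so the function $\Sigma_\theta$ determines the whole matrix by translation. The symmetries form a finite group that acts isometrically on $W$ and preserves $\Sigma_\theta$.

\begin{lemma}\label{lem:cov}
Let $\theta=(W,\lambda,\nu)$ with $W$ regular and $\lambda>0$. If $\hat\theta=(\hat W,\hat\lambda,\hat\nu)$ satisfies $\hat\lambda\ge0$ and $\Sigma_{\hat\theta}\equiv\Sigma_\theta$, then $\hat\theta$ is in the orbit of $\theta$. Moreover, for almost every $W$, the derivative of $\theta\mapsto\Sigma_\theta$ is injective at $(W,\lambda,\nu)$ for all $\lambda>0$ and all $\nu$.
\end{lemma}

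\begin{proof}
Work on a fixed torus that is large enough for Theorem~\ref{thm:main}. For all inputs, we have $\hat\lambda\hat J^\top\hat J+\hat\nu I=\lambda J^\top J+\nu I$. Since $N_t<N_0$, comparing the smallest eigenvalues gives $\hat\nu=\nu$. It follows that $\hat\lambda>0$, and that $\hat J^\top$ and $J^\top$ have the same range. So for a good triple there is a head $\hat u$ with $\hat J^\top\hat u=J^\top u$ at $f$. By Theorem~\ref{thm:main}, we may assume that $\hat W=(W_1,\ldots,W_{t-1},MW_t)$ with $M$ invertible.

The Jacobian of $f\mapsto z^{(t)}$ is onto near $0$. Cancelling it, and writing $\Delta(z)=\diag(\sigma'(z))$, we get
\[
\hat\lambda M^\top\Delta(Mz)^2M=\lambda\Delta(z)^2
\]
for all small $z\in\R^{d_t}$. At $z=0$ this says that $\hat\lambda M^\top=\lambda M^{-1}$. Hence $\Delta(Mz)^2M=M\Delta(z)^2$. If $M_{ij}\ne0$, then taking square roots near $0$ gives $\sigma'((Mz)_i)=\sigma'(z_j)$. By Lemma~\ref{lem:row}, $M$ is a symmetry, and so $\hat\lambda=\lambda$.

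For the second claim, view $\Sigma_\theta$ as an element of $L^2$ of the cube $[-1,1]^{B\times[d]}$. Let $n$ be the largest rank of the derivative on $\{\lambda>0\}$, and suppose that $n$ is smaller than the number of parameters. Near a point of rank $n$, choose a linear map $\pi$ into $\R^n$ such that $\theta\mapsto\pi\Sigma_\theta$ is a submersion. By maximality of $n$, the derivatives of $\pi\Sigma_\theta$ and $\Sigma_\theta$ have the same kernel there. So $\Sigma_\theta$ is constant along a curve through every point of an open set. This contradicts the first claim.

Hence the Gram determinant of the partial derivatives is a nonzero analytic function of $\theta$. The rank does not depend on $\lambda>0$ or on $\nu$, so the derivative is injective for almost every $W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Fix $W$ satisfying both conclusions of Lemma~\ref{lem:cov}, and put $\theta^*=(W,1,\nu)$. Let $\delta(\theta)$ be the distance from $\theta$ to the orbit of $\theta^*$. Let $f_g$ and $y_g$ be the restrictions of $f$ to $g+B$ and of $y$ to $g+\Omega$. Constants below do not depend on $m$.

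If $\psi$ is a nonzero analytic function on the cube, then
\begin{equation}\label{eq:positive}
\inf_{m,g}\E\|\psi(f_g)\|^2>0 .
\end{equation}
Indeed, $f_g$ has a density bounded by $A^{d|B|}$, and the volume of $\{\|\psi\|<\epsilon\}$ tends to $0$ with $\epsilon$.

\emph{The estimator.}
Put $\tau^2=\|y\|^2/|G|$. The observation determines $y/\tau$ up to sign. The estimator minimizes $\sum_g\|y_gy_g^\top/\tau^2-\Sigma_\theta(f_g)\|_F^2$ over all $\theta$ whose filters have norm at most $R$ and whose last two coordinates lie in $[0,R]$. Rescaling these two coordinates, it equivalently finds a minimizer $\hat\theta$ of
\[
L(\theta)=\frac1{|G|}\sum_{g\in G}\|y_gy_g^\top-\Sigma_\theta(f_g)\|_F^2
\]
with the last two coordinates in $[0,R\tau^2]$.

The pair $(f_g,y_g)$ has bounded moments of every order, and it is independent of $(f_{g'},y_{g'})$ for all but a bounded number of $g'$. So $\tau^2$ has bounded mean and variance $O(1/|G|)$. Its mean is bounded below by \eqref{eq:positive}. Thus, if $R$ is large enough, then with probability tending to $1$ the domain of minimization contains $\theta^*$ and lies in a fixed compact convex set $\Theta\subset\{\lambda\ge0\}$ that contains the orbit of $\theta^*$.

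\emph{The expected loss.}
Since $\E[y_gy_g^\top\mid f]=\Sigma_{\theta^*}(f_g)$, we have
\begin{equation}\label{eq:curv}
\E L(\theta)-\E L(\theta^*)=\frac1{|G|}\sum_g\E\|\Sigma_\theta(f_g)-\Sigma_{\theta^*}(f_g)\|_F^2\ge c\,\delta(\theta)^2
\end{equation}
for all $\theta\in\Theta$, for some $c>0$. To justify the inequality, consider the functions $(\Sigma_\theta-\Sigma_{\theta^*})/\delta(\theta)$. Every sequence of them has a subsequence that converges uniformly on the cube. The limit is either another such function, or a derivative in a unit direction at a point of the orbit. By Lemma~\ref{lem:cov}, it is a nonzero analytic function. So a sequence along which the best constant $c$ tends to $0$ would contradict \eqref{eq:positive}.

\emph{The fluctuations.}
Put $Z=L-\E L$. On a ball containing $\Theta$, each partial derivative of $Z$ has second moment $O(1/|G|)$, by the independence noted above. By the Sobolev inequality, $\sup_\Theta\|\nabla Z\|$ is bounded by a constant times the sum of the $L^2$ norms of finitely many such derivatives. Hence $\E\sup_\Theta\|\nabla Z\|^2=O(1/|G|)$.

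Let $\theta^\circ$ be the point of the orbit nearest to $\hat\theta$. Since $L(\hat\theta)\le L(\theta^*)=L(\theta^\circ)$, inequality \eqref{eq:curv} gives
\[
c\,\delta(\hat\theta)^2\le Z(\theta^\circ)-Z(\hat\theta)\le\delta(\hat\theta)\sup_\Theta\|\nabla Z\| .
\]
So $\delta(\hat\theta)=O_P(|G|^{-1/2})$, which proves the first part.

\emph{The head.}
Assume the hypotheses of the second part. We first check that, for almost every $q\times p$ filter with $q<p$, the symbol $P(\zeta)$ has rank $q$ on the entire torus $|\zeta_1|=\cdots=|\zeta_D|=1$. Where the numbers $\zeta^a$, $a\in S$, span $\C$ over $\R$, the linear map from filters to $P(\zeta)\in\C^{q\times p}$ is onto. The matrices of smaller rank form finitely many manifolds of real codimension at least $2(p-q+1)\ge4>D$. So the filters that fail at some such $\zeta$ form a null set. At any other $\zeta$, the matrix $P(\zeta)$ is a nonzero multiple of one of the finitely many matrices $\sum_a\pm W_a$, which have rank $q$ for almost every filter.

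By compactness, the singular values of every $\Lambda_\ell$ lie between two positive constants. The same is then true of $J(x)=J_W(x)$ for all $\|x\|_\infty\le1$, since the pre-activations are bounded and $\sigma'$ has no zeros.

Let $\hat J$ be the Jacobian for the estimated filters. For the analysis we may align these filters with $W$ by symmetries, and assume that the observation is $J(f)^\top u$ itself. The Jacobians have a bounded number of nonzero entries in each row and column, and these entries are Lipschitz in the filters. So $\|\hat J(x)-J(x)\|=O(\delta(\hat\theta))$, uniformly in $x$. Let $\hat u$ be the least squares solution of $\hat J(f)^\top\hat u=J(f)^\top u$. With probability tending to $1$, the singular values of $\hat J(f)$ are bounded below, and then $\|\hat u-u\|=O(\delta(\hat\theta)\|u\|)$. Therefore
\[
\|\hat J(x)^\top\hat u-J(x)^\top u\|=O(\delta(\hat\theta)\|u\|)=O\big(\delta(\hat\theta)\,\|J(x)^\top u\|\big)
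\]
uniformly over $\|x\|_\infty\le1$. This proves the second part.
\end{proof}

\begin{thebibliography}{MDCM95}\small

\bibitem[ALM97]{ALM} K.~Abed-Meraim, P.~Loubaton, and E.~Moulines. A subspace algorithm for certain blind identification problems. \emph{IEEE Trans. Inform. Theory}, 43, 1997.

\bibitem[AGA+23]{Amir} T.~Amir, S.~Gortler, I.~Avni, R.~Ravina, and N.~Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. \emph{NeurIPS}, 2023.

\bibitem[BBC21]{BBC} P.~Bartlett, S.~Bubeck, and Y.~Cherapanamjeri. Adversarial examples in multi-layer random ReLU networks. \emph{NeurIPS}, 2021.

\bibitem[CJM20]{CJM} N.~Carlini, M.~Jagielski, and I.~Mironov. Cryptanalytic extraction of neural network models. \emph{CRYPTO}, 2020.

\bibitem[Dan25]{Daniely} A.~Daniely. Existence of adversarial examples for random convolutional networks via isoperimetric inequalities on $\mathbb{SO}(d)$. arXiv:2506.12613, 2025.

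\bibitem[DG23]{DG} A.~Daniely and E.~Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. \emph{ICLR}, 2023.

\bibitem[DM26]{DM} A.~Daniely and I.~Mehalel. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.

\bibitem[DS20]{DS} A.~Daniely and H.~Schacham. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. \emph{NeurIPS}, 2020.

\bibitem[Fef94]{Fefferman} C.~Fefferman. Reconstructing a neural net from its output. \emph{Rev. Mat. Iberoamericana}, 10, 1994.

\bibitem[FFKR21]{FFKR} C.~Fiedler, M.~Fornasier, T.~Klock, and M.~Rauchensteiner. Stable recovery of entangled weights: Towards robust identification of deep neural networks from minimal samples. arXiv:2101.07150, 2021.

\bibitem[Har70]{Harshman} R.~Harshman. Foundations of the PARAFAC procedure. \emph{UCLA Working Papers in Phonetics}, 16, 1970.

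\bibitem[LML+26]{Liu} J.~Liu, R.~Ma, M.~Li, Y.~Chen, and S.~Chen. Extracting CNNs in the unknown-architecture and feedback-agnostic setting. arXiv:2609.27427, 2026.

\bibitem[MSDH19]{Milli} S.~Milli, L.~Schmidt, A.~Dragan, and M.~Hardt. Model reconstruction from model explanations. \emph{FAT*}, 2019. arXiv:1807.05185.

\bibitem[MW23]{MW} A.~Montanari and Y.~Wu. Adversarial examples in random neural networks with general activations. \emph{Math. Stat. Learn.}, 6, 2023.

\bibitem[MDCM95]{MDCM} E.~Moulines, P.~Duhamel, J.-F.~Cardoso, and S.~Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. \emph{IEEE Trans. Signal Process.}, 43, 1995.

\bibitem[Son02]{Sontag} E.~Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.}, 12, 2002.

\bibitem[SZS+14]{Szegedy} C.~Szegedy, W.~Zaremba, I.~Sutskever, J.~Bruna, D.~Erhan, I.~Goodfellow, and R.~Fergus. Intriguing properties of neural networks. \emph{ICLR}, 2014.

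\bibitem[TCDF26]{Tang} J.~Tang, Q.~Chen, S.~Ding, and C.~Fang. Beyond overparameterization: Provable learning of input-convex multi-layer polynomial networks with active queries. arXiv:2610.04999, 2026.

\bibitem[VB21]{VB} V.~Vla\v{c}i\'c and H.~B\"olcskei. Affine symmetries and neural network identifiability. \emph{Adv. Math.}, 376, 2021.

\bibitem[Yao+23]{Yao} Y.~Yao et al. Can adversarial examples be parsed to reveal victim model information? arXiv:2303.07474, 2023.

\end{thebibliography}
\end{document}
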